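\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\medskip}
\newcommand{\Reach}{\mathrm{Reach}}

\title{Simulating Hereditary Dominance Relations\\ by Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt proved that hereditary dominance relations on finite games are order independent. We show that the elimination process of every such relation on $N$ strategies is obtained from iterated strict dominance in some two-player game by hiding auxiliary strategies. In the worst case the smallest such game has $2^{N/2+o(N)}$ strategies for dominance by a pure strategy, and $2^{N/3+o(N)}$ strategies for dominance by a mixed strategy, with no restriction on the precision of the payoffs.
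\end{abstract}

\section{Introduction}

In a finite game the outcome of iterated elimination does not depend on the order of elimination for strict dominance by a pure strategy \cite{GKZ90}, by a mixed strategy \cite{OR94}, and for several related notions. Apt \cite{Apt11} derived these results from one condition, hereditarity: a dominated strategy stays dominated when other dominated strategies are removed. Later work, such as \cite{LQQ20,Man24,Cre26}, studies conditions for order independence that also apply to infinite games.

Hereditarity does not mention payoffs. One might therefore expect that the relations defined by payoffs constrain the possible orders of elimination more tightly, so that a stronger theorem holds for them. We show that no further constraint remains once some strategies may be hidden from view. Every hereditary relation on $N$ strategies is simulated by strict dominance in a larger two-player game.

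Our main result determines the exponential cost of this simulation. In the worst case it takes $2^{N/2+o(N)}$ strategies for strict dominance and for inherent dominance, and $2^{N/3+o(N)}$ strategies for strict dominance by a mixed strategy and for never best responses to mixed beliefs. The same holds for the global versions of strict dominance and of never best responses. For never best responses to pure beliefs a two-player simulation may not exist. This covers all relations listed in \cite{Apt11}. We also exhibit explicit games of size $O(n^2)$ in which replacing mixed dominance by pure or inherent dominance takes $2^{n^{1/3-o(1)}}$ strategies.

Most of the work goes into the upper bound $2^{N/3+o(N)}$. A game of this size has to store about $2^N$ bits in about $2^{2N/3}$ payoffs. It has to retrieve them in a monotonic way, since removing a strategy can never rescue another one. The closest results we know of are the encodings of circuit evaluation by elimination \cite{KPT88,Pau09} and the bounds on representing Boolean functions by linear programs \cite{OP19,HT21}. We compare them with ours after the corresponding proofs.

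\section{Dominance relations and simulations}

We follow the terminology of \cite{Apt11}. All games are finite, and the strategy sets of different players are disjoint. A \df{restriction} $R$ of a game $G$ retains a non-empty set $R_i$ of strategies of each player $i$. We identify a game, and each of its restrictions, with the set of all its strategies. The number of these strategies is its \df{size}.

A \df{dominance relation} $D$ on $G$ selects in each restriction $R$ a set $D_R\subseteq R$ of \df{dominated} strategies. For restrictions $R,R'$ we write $R\to_D R'$ if $R'\subsetneq R$ and $R\setminus R'\subseteq D_R$, and we denote the reflexive transitive closure by $\to_D^*$. A restriction $R$ is \df{reachable} if $G\to_D^*R$, and $\Reach(G,D)$ is the set of reachable restrictions. We assume that in a reachable restriction each player has an undominated strategy. The relation $D$ is \df{hereditary} if
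\[
R\to_D R' \quad\text{implies}\quad D_R\cap R'\subseteq D_{R'} .
\]

We need the concrete relations only for a two-player game $H$, with payoff functions $p_1,p_2$. Here $R_{-i}$ is the set of the opponent's strategies in $R$, and $\Delta S$ is the set of probability distributions on $S$. A strategy $s\in R_i$ is
\begin{itemize}
\item \df{strictly dominated} if some $t\in R_i$ satisfies $p_i(t,c)>p_i(s,c)$ for all $c\in R_{-i}$,
\item \df{strictly dominated by a mixed strategy} if this holds for some $t\in\Delta R_i$,
\item a \df{never best response} if for each belief $\mu$ some $t\in R_i$ satisfies $p_i(t,\mu)>p_i(s,\mu)$, where the beliefs are either \df{mixed} ($\mu\in\Delta R_{-i}$) or \df{pure} ($\mu\in R_{-i}$),
\item \df{inherently dominated} if on each non-empty $T\subseteq R_{-i}$ some $t\in R_i$ weakly dominates it, i.e., is nowhere worse and somewhere better on $T$.
\end{itemize}
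The first three notions have \df{global} versions, in which $t$ is taken from $H_i$ or $\Delta H_i$. All these relations are hereditary \cite{Apt11}.

We say that strict dominance, global strict dominance and inherent dominance are of \df{pure type}. Strict dominance by a mixed strategy, being a never best response to mixed beliefs, and their global versions are of \df{mixed type}. For two players, a strategy is strictly dominated by a mixed strategy iff it is a never best response to mixed beliefs \cite[Lemma 3]{Pea84}. Applying this to the game with the strategy sets $H_i$ and $R_{-i}$ gives the same for the global versions. So for the mixed type we always argue with best responses.

The following strengthening of order independence is a standard fact about antimatroids, see \cite{KLS91}.

\begin{lemma}[Intersection]\label{lem:int}
If $D$ is hereditary and $P,Q$ are reachable, then $P\cap Q$ is a restriction and $P\to_D^*P\cap Q$.
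\end{lemma}

\Proof
For a reachable $R$ write $R\Rightarrow R'$ if $R\setminus D_R\subseteq R'\subseteq R$, that is, if $R'=R$ or $R\to_DR'$. If $R\Rightarrow R'$ and $R\Rightarrow R''$, then by hereditarity $R'\Rightarrow R'\cap R''$ and $R''\Rightarrow R'\cap R''$. Take iterations $G=P^0\to_D\dots\to_DP^a=P$ and $G=Q^0\to_D\dots\to_DQ^b=Q$. Induction on $j+k$ now gives $P^j\cap Q^k\Rightarrow P^{j+1}\cap Q^k$ for $j<a$, and $P^j\cap Q^k\Rightarrow P^j\cap Q^{k+1}$ for $k<b$. Take $j=a$.
\HB

For a hereditary $D$ we draw two consequences. First, if $R$ is reachable and $s\in R$, then $s\in D_R$ iff $R\setminus\{s\}$ is reachable. So $\Reach(G,D)$ determines all iterations of $\to_D$ that start in $G$.

Second, for $s\in G$ and $Z\subseteq G$ put $f_s(Z):=0$ if $s\in D_R$ for some reachable $R\supseteq Z$, and $f_s(Z):=1$ otherwise. The function $f_s$ is \df{monotone}, i.e., $Z\subseteq Z'$ implies $f_s(Z)\le f_s(Z')$. By the Intersection Lemma and hereditarity,
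\begin{equation}\label{eq:f}
\text{if $Z$ is reachable and $s\in Z$, then $s\in D_Z$ iff $f_s(Z)=0$.}
\end{equation}

Let $E$ be a hereditary relation on a game $H$. We say that $(H,E)$ \df{simulates} $(G,D)$ if the strategies of $G$ are among those of $H$ and
\[
\{R\cap G\mid R\in\Reach(H,E)\}=\Reach(G,D).
\]
Only the names of the strategies of $G$ are retained in $H$. Their owners and payoffs may change.

A simulation preserves the orders in which the strategies of $G$ can be removed one at a time. Indeed, suppose that $R^0\cap G\supseteq R^1\cap G\supseteq\cdots$ with each $R^k$ reachable in $H$. The restrictions $R^0\cap\dots\cap R^k$ have the same intersections with $G$, and by the Intersection Lemma they lie along one iteration in $H$. The converse follows from the first consequence above.

\section{Bounds on the size of a simulation}

For a relation $E$ of pure or mixed type let $\sigma_E(N)$ be the least $m$ with the following property. For every game $G$ of size $N$, with any number of players, and every hereditary relation $D$ on $G$, there is a two-player game $H$ of size at most $m$ such that $(H,E)$ simulates $(G,D)$.

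\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] If $E$ is of pure type, then
\[
\Omega(N^{-3/4}\,2^{N/2})\le\sigma_E(N)\le O(N\,2^{N/2}).
\]
For the upper bound the payoffs $0,1,2,3$ suffice.
\item[(ii)] If $E$ is of mixed type, then
\[
\Omega(N^{-1/6}\,2^{N/3})\le\sigma_E(N)\le 2^{N/3+O(\sqrt{N\log N})}.
\]
\end{enumerate}
\end{theorem}

The lower bounds come from counting. The next result shows that the two types also differ on explicit games with small payoffs.

\begin{theorem}\label{thm:match}
Let $SM$ denote strict dominance by a mixed strategy. There are explicit two-player games $M_n$ of size $O(n^2)$, with integer payoffs in $[-n,2]$, such that the following holds. If $H$ is a two-player game, $E$ is of pure type and $(H,E)$ simulates $(M_n,SM)$, then $H$ has size at least $2^{n^{1/3-o(1)}}$.
\end{theorem}

\subsection{Two generic tools}

For the upper bounds we use networks. A \df{network} is a finite set $V$ of nodes with a monotone function $\varphi_g:2^V\to\{0,1\}$ for each $g\in V$. It is a network \df{over} $G$ if $G\subseteq V$ and $V\setminus G$ is ordered so that, for $g\notin G$, $\varphi_g$ depends only on the nodes in $G$ and those that precede $g$.

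In that case each $Z\subseteq G$ has a unique extension $\hat Z\subseteq V$ such that $\hat Z\cap G=Z$ and, for $g\notin G$, $g\in\hat Z$ iff $\varphi_g(\hat Z)=1$. The map $Z\mapsto\hat Z$ preserves inclusion. We say that a node $g\in V$ \df{computes} the function $Z\mapsto\varphi_g(\hat Z)$. Thus the nodes in $G$ serve both as inputs and as outputs.

A pair $(H,E)$ \df{realizes} a network if $V\subseteq H$, each player has a strategy outside $V$, and for each $W\subseteq V$ the dominated strategies of the restriction $W\cup(H\setminus V)$ are exactly the $g\in W$ with $\varphi_g(W)=0$.

\begin{lemma}[Network]\label{lem:net}
Let $D$ be hereditary on $G$. If $(H,E)$ realizes a network over $G$ in which each $s\in G$ computes $f_s$, then $(H,E)$ simulates $(G,D)$.
\end{lemma}

\Proof
We claim that if $R$ is reachable in $H$, then $Z:=R\cap G$ is reachable in $G$ and $\hat Z\cup(H\setminus V)\subseteq R$. This holds for $R=H$. Assume it for $R$, let $R\to_ER'$ and put $Z':=R'\cap G$. Each removed strategy is a node $g$ with $\varphi_g(R\cap V)=0$, and hence with $\varphi_g(\hat Z)=0$. If $g\in G$, then $g\in D_Z$ by (\ref{eq:f}). So $Z'$ is reachable. If $g\notin G$, then $g\notin\hat Z$, and so $g\notin\hat{Z'}$. This proves the claim.

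Conversely, start from such an $R$ and remove the nodes outside $\hat Z$ one by one, in their order. When it is the turn of $g$, the current restriction agrees with $\hat Z$ on all nodes on which $\varphi_g$ depends, so $g$ is dominated. We arrive at $\hat Z\cup(H\setminus V)$, where by (\ref{eq:f}) all strategies in $D_Z$ are dominated. So each step $Z\to_DZ'$ can be matched in $H$. By induction every reachable restriction of $G$ is obtained.
\HB

For the lower bounds we use the following \df{test relations}. Let $G$ be a two-player game of size $N\ge4$. Each player has one strategy that is never dominated, and player 1 has in addition a strategy $s$ and a set $F$ of $N-3$ strategies. For a monotone $\varphi:2^F\to\{0,1\}$ define $D^\varphi$ as follows. The strategies in $F$ are always dominated, and $s$ is dominated in $R$ iff $\varphi(R\cap F)=0$.

This relation is hereditary. For $Z\subseteq F$ the restriction consisting of $Z$ and the two never dominated strategies is reachable iff $\varphi(Z)=0$. A monotone function can be prescribed freely on the subsets of $F$ of size $\lfloor|F|/2\rfloor$. Hence
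\begin{equation}\label{eq:count}
\text{there are $2^{\Omega(2^N/\sqrt N)}$ different sets $\Reach(G,D^\varphi)$.}
\end{equation}
A fixed pair $(H,E)$ of size at most $m$ accounts for at most $m^m$ of them, one for each way of naming $N$ of its strategies after those of $G$.

\subsection{Strict dominance and inherent dominance}

We prove Theorem \ref{thm:main}(i). Split the set $G$ into parts $G'$ and $G''$ of size at most $\lceil N/2\rceil$. With $[\,\cdot\,]$ denoting the truth value, monotonicity gives
\[
f_s(Z)=\bigvee_{a\subseteq G'}\Bigl([a\subseteq Z]\wedge\bigvee_{b\subseteq G'',\ f_s(a\cup b)=1}[b\subseteq Z]\Bigr).
\]
Introduce a node for each test $[a\subseteq Z]$ and $[b\subseteq Z]$. Each is either constant or the conjunction of a smaller test and an input. Introduce also a node for each term of the outer disjunction, and let the node $s$ take this disjunction.

We get a network over $G$ with $O(N2^{N/2})$ nodes in which $s$ computes $f_s$. Each $\varphi_g$ is a conjunction of two factors, and each factor is a disjunction of nodes or the constant $1$. Let two further nodes $g'$ and $g''$, called \emph{wires}, compute these factors, and make $g$ their conjunction.

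In the game $H$ player 1 has the nodes other than the wires, and two strategies $t',t''$. Player 2 has the wires and a strategy $*$. The payoffs are as follows.
\begin{itemize}
\item A node $g$ earns $2$ against $g'$ and $g''$, and $0$ otherwise.
\item The strategy $t'$ earns $3$ against each wire of the form $h'$, and $1$ otherwise. The strategy $t''$ earns $3$ against each wire of the form $h''$, and $1$ otherwise.
\item A wire earns $2$ against the nodes of its disjunction (against $t'$, if it is the constant $1$), and $0$ otherwise. The strategy $*$ always earns $1$.
\end{itemize}

Consider a restriction that contains $t',t''$ and $*$. A best response in $H$ to a strategy that is present is undominated for all three relations of pure type. This applies to $t'$ and $t''$ (against $*$), to $*$ (against $t''$), and to each wire whose factor is true. The other wires are strictly dominated by $*$.

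If $g''$ is absent, then $t'$ strictly dominates $g$, and if $g'$ is absent, then $t''$ does. If both are present, then no other strategy in $H$ is at least as good as $g$ against both, so $g$ is undominated for all three relations. Hence $(H,E)$ realizes the network, and the Network Lemma yields the upper bound.

For the lower bound note that $E$ depends only on how each player ranks his strategies against each strategy of the opponent. So in a game of size at most $m$ all payoffs can be taken from $\{1,\dots,m\}$, which leaves $2^{O(m^2\log m)}$ games. By (\ref{eq:count}), $m=\sigma_E(N)$ satisfies $m^2\log m=\Omega(2^N/\sqrt N)$. Since $\log m=O(N)$, the bound follows.

Representing gates by strategies is familiar from the P-completeness results for iterated elimination, see \cite{KPT88,Pau09}. There a circuit is evaluated on one input and only the outcome matters. Here the outputs are fed back to the inputs, so that all orders of elimination are reproduced.

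\subsection{Strict dominance by a mixed strategy}

We prove Theorem \ref{thm:main}(ii). A \df{linear network} with the set of nodes $V$ consists of
\begin{itemize}
\item finitely many non-negative variables, among them a \df{wire} $w_h$ for each $h\in V$,
\item a finite list $\mathcal L$ of linear inequalities $\alpha\cdot v\le\beta$ in these variables,
\item for each node $g$ a sublist $\mathcal L_g$ of $\mathcal L$, which we say $g$ \df{selects}.
\end{itemize}
We put $\varphi_g(W):=1$ iff $\mathcal L_g$ has a non-negative solution with $w_h=0$ for all $h\notin W$. The \df{size} of the network is the number of variables plus the length of $\mathcal L$. So an inequality selected by many nodes is counted once. An equation stands for two inequalities.

By \emph{inserting the wires} we mean making each $w_h$ a node that copies $h$, and letting each $\varphi_g$ read $w_h$ instead of $h$. In a network over $G$ this does not change the computed functions.

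\begin{lemma}[Realization]\label{lem:real}
For each linear network of size $m$ there is a two-player game $H$ of size at most $3m+3$ such that, for each $E$ of mixed type, $(H,E)$ realizes this network with the wires inserted.
\end{lemma}

\Proof
For each pair $(g,W)$ with $\varphi_g(W)=1$ fix a solution that witnesses this. Choose $\Lambda\ge0$ so that each of these solutions $v$ satisfies $\sum_cv_c\le\Lambda$, and $\alpha\cdot v\le\Lambda$ for each left-hand side $\alpha$ in $\mathcal L$. Add the inequalities $0\le0$ and $\sum_cv_c\le\Lambda$ to $\mathcal L$ and to every $\mathcal L_g$. This changes no $\varphi_g$.

The strategies of player 1 are the nodes in $V$ and the inequalities. Those of player 2 are the variables, a strategy $a_h$ for each $h\in V$, and a strategy $*$. The payoffs of player 1 are
\[
\begin{array}{c|ccc}
 & \text{variable } c & a_h & *\\ \hline
g\in V & 0 & 0\text{ if }h=g,\ \ -1\text{ otherwise} & -1\\
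\alpha\cdot v\le\beta & \alpha_c & -\beta\text{ if $h$ selects it},\ \ -\Lambda\text{ otherwise} & 0
\end{array}
\]
The wire $w_h$ earns player 2 the payoff $2$ against $h$ and $0$ otherwise. His other strategies always earn $1$.

Consider a restriction $R$ from which only nodes and wires are missing. Each inequality is a best response to $*$. Each strategy of player 2 other than a wire is a best response to the inequality $0\le0$. The wire $w_h$ is a best response to $h$, and it is strictly dominated by $*$ if $h\notin R$. It remains to consider $g\in V\cap R$. Put $W:=\{h\mid w_h\in R\}$.

Suppose that $\varphi_g(W)=1$, with the fixed solution $v$. Take the belief proportional to the weights $v_c$ on the variables and the weight $1$ on $a_g$. It is supported in $R$. Against it $g$ earns $0$ and no strategy in $H$ earns more. So $g$ is undominated, also in the global sense.

Conversely, suppose that $g$ is a best response in $R$ to some $\mu\in\Delta R_2$. The strategy $0\le0$ always earns $0$. So $\mu$ vanishes on $*$ and on each $a_h$ with $h\neq g$, and $g$ earns $0$. Therefore each inequality in $\mathcal L_g$ yields $\sum_c\alpha_c\mu(c)\le\beta\mu(a_g)$. In particular $\sum_c\mu(c)\le\Lambda\mu(a_g)$, which forces $\mu(a_g)>0$. Then $v_c:=\mu(c)/\mu(a_g)$ witnesses $\varphi_g(W)=1$.
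\HB

The main step is the next lemma. Its proof occupies the appendix.

\begin{lemma}[Cube Root]\label{lem:cube}
Let $|G|=N$. Each monotone $f:2^G\to\{0,1\}$ is computed by a node outside $G$ in some linear network over $G$ of size $2^{N/3+O(\sqrt{N\log N})}$.
\end{lemma}

Apply it to each $f_s$ and call the resulting node $o_s$. Join these $N$ networks by sharing the nodes in $G$ and their wires, and let $s$ select just $w_{o_s}\ge1$. Then $s$ computes $f_s$, and the Realization and Network Lemmas yield the upper bound.

For the lower bound we use Warren's theorem \cite{War68} in the form given in \cite{Alo95}: for $q\ge r$ and $\delta\geq 1$, any $q$ real polynomials of degree at most $\delta$ in $r$ variables take at most $(8e\delta q/r)^r$ sign patterns in $\{-,0,+\}^q$.

Fix the numbers of strategies of the two players, with sum at most $m$. For $s\in H_i$ consider the matrix with a column for each strategy of the opponent and with the following rows: the all-ones vector, the unit vectors, and the vectors $p_i(s,\cdot)-p_i(t,\cdot)$ for $t\in H_i$. The strategy $s$ is undominated in $R$ iff a certain polytope of beliefs is non-empty. This polytope is defined by setting the first row equal to $1$ and requiring some other rows to be zero or non-negative. Which rows these are depends only on $R$ and $E$.

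The polytope is non-empty iff it has a vertex. A vertex solves a non-singular square system that consists of the first row, set to $1$, and some other rows, set to $0$. By Cramer's rule the value of any row at such a solution is zero or, up to a fixed sign, a quotient of two maximal minors of the matrix. Hence the signs of the maximal minors of these matrices determine $E$ on all restrictions.

There are at most $m2^{m+1}$ such minors. They are polynomials of degree at most $m$ in at most $m^2$ payoffs. So the games of size at most $m$ give rise to only $2^{O(m^3)}$ different relations. By (\ref{eq:count}), $\sigma_E(N)^3=\Omega(2^N/\sqrt N)$. This completes the proof of Theorem \ref{thm:main}.

Linear networks are a variant of the monotone linear programming circuits of Oliveira and Pudl\'ak \cite{OP19}. In our variant inequalities can be shared, and an input only permits or forbids a variable to be positive. The counting argument follows Hrube\v s and Talebanfard \cite{HT21}. They bound the worst-case size of a linear program that separates a subset of $\{0,1\}^N$ from its complement by $2^{N/3-o(N)}$ from below and by $O(2^{N/2})$ from above. Their problem has no monotonicity requirement, which is the main obstacle in the Cube Root Lemma.

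\subsection{Mixed versus pure dominance}

We prove Theorem \ref{thm:match}. A \df{monotone circuit} is a Boolean circuit with binary gates $\wedge$ and $\vee$. We use the following result \cite[Theorem 1]{CGRSS25}: a monotone circuit that decides whether a set of edges of the complete bipartite graph $K_{n,n}$ contains a perfect matching has size at least $2^{n^{1/3-o(1)}}$.

Take the linear network with a node for each edge $jk$ of $K_{n,n}$ and one further node $o$. The edges select $0\le-1$. The node $o$ selects the equations $\sum_kw_{jk}=1$ for all $j$ and $\sum_jw_{jk}=1$ for all $k$. By Birkhoff's theorem $\varphi_o(W)=1$ iff $W$ contains a perfect matching. Let $M_n$ be the game provided by the Realization Lemma, with permutation matrices as the fixed solutions and with $\Lambda=n$.

For each set $Z$ of edges,
\begin{equation}\label{eq:pm}
\text{$Z$ contains a perfect matching iff each reachable $R\supseteq Z$ contains $o$.}
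\end{equation}
Indeed, as long as the edges of a perfect matching are present, neither their wires nor $o$ can be removed. If $Z$ contains no perfect matching, we can remove the edges outside $Z$, then their wires, and then $o$.

Suppose now that $(H,E)$ simulates $(M_n,SM)$, where $E$ is of pure type and $H$ has size $m$. Then (\ref{eq:pm}) also holds in $H$. We turn its right-hand side into a monotone circuit.

Let $R$ be reachable in $H$. If $s\in R_i$ is strictly dominated on $R_{-i}$ by some $t\in H_i$, then by finiteness we can choose $t$ so that it is not itself dominated in this way. Such a $t$ has never been removed. The same argument applies, under inherent dominance, to weak dominance on a set $T\subseteq R_{-i}$. So in all three cases we may let the dominating strategies range over $H_i$.

Consequently, for reachable $R$ the statement that $s$ is undominated is expressed by a monotone circuit $\psi_s(R)$ of size $O(m^4)$. For both versions of strict dominance it is
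\[
\bigwedge_{t\in H_i}\ \bigvee_{c:\ p_i(s,c)\ge p_i(t,c)}[c\in R].
\]
For inherent dominance start with $T=R_{-i}$ and apply $m$ times the monotone operation
\[
T\mapsto\{c\in T\mid\text{each $t\in H_i$ better than $s$ at $c$ is worse than $s$ somewhere on $T$}\}.
\]
This yields the largest fixed point inside $R_{-i}$. The fixed points are the sets on which $s$ is not weakly dominated, so it suffices to test whether the result is non-empty.

Given $Z$, put $R^0:=H$ and $R^{k+1}:=\{s\in R^k\mid s\in Z\text{ or }\psi_s(R^k)=1\}$. These restrictions are reachable and include $Z$, and $R^{m+1}=R^m$. Let $Q\supseteq Z$ be reachable. By the Intersection Lemma $R^m\to_E^*R^m\cap Q$. But all dominated strategies of $R^m$ lie in $Z$, so this iteration has no steps and $R^m\subseteq Q$.

By (\ref{eq:pm}), $Z$ therefore contains a perfect matching iff $o\in R^m$. The latter is computed from $Z$ by a monotone circuit of size $O(m^6)$. Hence $m\ge2^{n^{1/3-o(1)}}$.

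Perfect matchings were used in \cite{OP19} in a similar way, to separate monotone linear programs from monotone circuits.

\subsection{Never best response to a pure belief}

Let $E$ be the local or the global version of this relation on a two-player game $H$. Let $B_s$ be the set of the opponent's strategies to which $s$ is a best response in $H$. A best response in $H$ to a strategy that is still present has never been removed. So in a reachable $R$ a strategy $s$ is dominated iff $B_s\cap R=\emptyset$.

It follows that $\Reach(H,E)$ is closed under unions. To see this, let $Q$ be reachable and let $H=P^0\to_E\dots\to_EP^a$. Each $s\notin Q$ satisfies $B_s\cap Q=\emptyset$. So the sequence $P^0\cup Q,\dots,P^a\cup Q$ is, up to repetitions, an iteration of $\to_E$.

Closure under unions passes to every simulated pair. Now take the test relation with $F=\{a,b\}$ for which $\varphi$ is the conjunction. Then $G\setminus\{a,s\}$ and $G\setminus\{b,s\}$ are reachable, while their union is not. So this hereditary relation on five strategies is not simulated by $(H,E)$ for any two-player game $H$.

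\section{Conclusions}

Hereditarity yields more than order independence. By the Intersection Lemma the sets of removed strategies form an \emph{antimatroid}: they include $\emptyset$, they are closed under unions, and each non-empty one arises from another by adding one element. Conversely, every antimatroid arises from a hereditary relation. Add two strategies that are never dominated, and call $s$ dominated when some member of the antimatroid consists of $s$ and of strategies already removed.

By Theorem \ref{thm:main}, every antimatroid is therefore seen on a subset of the strategies of some two-player game, under any relation of pure or mixed type. In this sense the conclusion drawn from hereditarity cannot be strengthened by using the payoffs. The two types are instead told apart by the number of hidden strategies they need.

The worst-case saving achieved by mixed strategies requires very precise payoffs. There are only $2^{O(m^2\ell)}$ games of size at most $m$ whose payoffs are integers with $\ell$ bits. So by (\ref{eq:count}) the size $2^{N/3+o(N)}$ requires $\ell\ge2^{N/3-o(N)}$, and for $\ell=2^{o(N)}$ the exponent cannot go below $1/2$. Theorem \ref{thm:match} shows that on particular games an advantage remains even with small payoffs. We have not determined the exponents for simulating games with more than two players.

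\section*{Appendix}

This appendix proves the Cube Root Lemma. We shall use about $2^{N/3}$ nodes, each of which stores at most $2^{N/3}$ words of about $2^{N/3}$ bits. On input $z\subseteq G$ a node reads the word with the address $z\cap A$, where $A$ is a set that belongs to this node. It then runs this word as a program on a circuit that all these nodes share.

A node can insist that the address is included in $z\cap A$, but by monotonicity it cannot insist on equality. So it is reliable only when $z\cap A$ has a prescribed size. The first two lemmas show that nodes with this weak guarantee suffice. The idea of reducing a monotone function to inputs of prescribed size comes from secret sharing \cite{LV18}, where random coverings are also used for this purpose \cite{AN21}.

Let $B$ be a set of $3d$ elements, where $d\ge1$. A \df{tile} on $B$ consists of two families $X,Y$ of subsets of $B$, a set $A\subseteq B$, a number $j\le|A|$, and a non-empty family $\mathcal T$ of subsets of $B\setminus A$, such that
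\begin{enumerate}
\item[(a)] $|A|\le d$, and $|z\cap A|=j$ for all $z\in X\cup Y$,
\item[(b)] if $x\in X$, $y\in Y$ and $x\subseteq y$, then $x\setminus A\subseteq t\subseteq y$ for some $t\in\mathcal T$.
\end{enumerate}

\begin{lemma}[Tiling]\label{lem:tile}
Let $K:=8d(3d+1)(d+1)^2\,2^d$. There are $K$ tiles on $B$, each with $|\mathcal T|\le K$, such that every pair $(x,y)$ with $x\subseteq y\subseteq B$ belongs to $X\times Y$ for one of them.
\end{lemma}

\Proof
We first need a family $\mathcal U$ of at most $4d2^d$ subsets of $B$ such that for all disjoint $P,Q\subseteq B$ with $|P|+|Q|\le d$ some member of $\mathcal U$ includes $P$ and avoids $Q$. Such families go back to \cite{KS73}. If we draw $4d2^d$ subsets uniformly and independently, a given pair $(P,Q)$ is missed with probability at most $e^{-4d}$. There are at most $27^d<e^{4d}$ pairs, so $\mathcal U$ exists.

Order $B$ linearly. For $x\subseteq y$ let $I:=x\cup(B\setminus y)$ be the set of elements on which $x$ and $y$ agree, and let $k:=|I|$. Call a pair $(A,T)$ of subsets of $B$ \emph{good} for $(x,y)$ if $A\subseteq I$ and $B\setminus A$ splits into an initial segment $C$ and the rest $F$ so that
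\[
|C\cap I|\le d\qquad\text{and}\qquad x\cap F\subseteq T\cap F\subseteq y.
\]

Draw $T$ uniformly. Independently, let $A$ be empty with probability $1/2$ and a uniformly drawn set of $d$ elements otherwise. Given $A\subseteq I$, choose $C$ with $|C\cap I|=\min(d,k-|A|)$. The condition on $T$ then holds with probability
\[
2^{-|F\cap I|}=2^{-\max(0,\,k-|A|-d)}.
\]
If $k<2d$, the case $A=\emptyset$ shows that $(A,T)$ is good with probability at least $2^{-d-1}$. If $k\ge2d$, a uniformly drawn set of $d$ elements lies in $I$ with probability
\[
\binom kd\Big/\binom{3d}d=\prod_{i=k+1}^{3d}\frac{i-d}{i}\ge2^{k-3d}.
\]
So $(A,T)$ is good with probability at least $\frac12\cdot2^{k-3d}\cdot2^{2d-k}=2^{-d-1}$ in this case as well. There are $27^d$ pairs $x\subseteq y$. As before, some list of $8d2^d$ pairs $(A,T)$ with $|A|\le d$ therefore contains a good one for each of them.

For each $(A,T)$ in this list, each splitting of $B\setminus A$ into an initial segment $C$ and the rest $F$, each $j\in\{0,\dots,|A|\}$ and each $h\in\{0,\dots,d\}$ put
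\begin{align*}
X&:=\{x\subseteq B \;:\; |x\cap A|=j,\ |x\cap C|\le h,\ x\cap F\subseteq T\},\\
Y&:=\{y\subseteq B \;:\; |y\cap A|=j,\ |C\setminus y|\le d-h,\ T\cap F\subseteq y\},\\
\mathcal T&:=\{(T\cap F)\cup(u\cap C)\;:\; u\in\mathcal U\}.
\end{align*}
Condition (a) is immediate. Condition (b) follows from the property of $\mathcal U$ with $P=x\cap C$ and $Q=C\setminus y$. If $(A,T)$ is good for $(x,y)$, then $(x,y)\in X\times Y$ for the corresponding $C$, for $j=|x\cap A|$ and for $h=|x\cap C|$. We have listed at most $K$ tiles, and we repeat some of them to get exactly $K$.
\HB

Suppose now that $G$ is partitioned into blocks $B_1,\dots,B_L$ of $3d$ elements each. Write $z_l:=z\cap B_l$ and $[K]:=\{1,\dots,K\}$. A \df{box} is a sequence of pairs $(X_l,Y_l)$, $1\le l\le L$, where $X_l$ and $Y_l$ are families of subsets of $B_l$. For $f,g:2^G\to\{0,1\}$ we say that $g$ is \df{correct} for $f$ on this box if
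\begin{itemize}
\item $g(z)=1$ whenever $f(z)=1$ and $z_l\in X_l$ for all $l$,
\item $g(z)=0$ whenever $f(z)=0$ and $z_l\in Y_l$ for all $l$.
\end{itemize}
A \df{cover} of the box consists of pairs $(X_l^r,Y_l^r)$ of families of subsets of $B_l$, for $1\le l\le L$ and $r\in[K]$, such that each $(x,y)\in X_l\times Y_l$ with $x\subseteq y$ lies in some $X_l^r\times Y_l^r$. Each $\rho\in[K]^L$ then determines the box with the pairs $(X_l^{\rho_l},Y_l^{\rho_l})$, which we call the box $\rho$.

\begin{lemma}[Gluing]\label{lem:glue}
There is a monotone circuit $U(z,\gamma,\kappa)$ with $O(8^dK^L)$ gates and inputs that has the following property. Its inputs are the characteristic vector of $z\subseteq G$, bits $\gamma_\rho$ for $\rho\in[K]^L$, and a vector $\kappa$ of control bits. For each box and each cover of it there is a value of $\kappa$ such that, whenever each $g_\rho$ is correct for a function $f$ on the box $\rho$, the function
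\[
z\mapsto U\bigl(z,(g_\rho(z))_\rho,\kappa\bigr)
\]
is correct for $f$ on the given box.
\end{lemma}

\Proof
Put $U_\rho:=\gamma_\rho$ for $\rho\in[K]^L$. For $l=L,\dots,1$ and $\rho\in[K]^{l-1}$ put
\[
U_\rho:=\bigvee_{x\subseteq B_l}\Bigl(\kappa_{l,x}\wedge[x\subseteq z]\wedge\bigwedge_{r\in[K]}(\kappa_{l,x,r}\vee U_{\rho r})\Bigr).
\]
Let $U$ be the circuit obtained for the empty sequence. Each of the at most $2K^{L-1}$ displayed formulas adds $O(8^dK)$ gates. Given a box and a cover, set $\kappa_{l,x}:=[x\in X_l]$ and $\kappa_{l,x,r}:=[x\notin X_l^r]$.

We show by downward induction on the length $l-1$ of $\rho$ that $U_\rho$ is correct on the box whose first $l-1$ pairs are those chosen by $\rho$ and whose other pairs are those of the given box. For length $L$ this is the assumption.

Suppose that $f(z)=1$ and that $z$ lies in the first family of each pair of this box. Take $x=z_l$, so that $\kappa_{l,x}=1$. For each $r$ with $x\in X_l^r$ the induction hypothesis gives $U_{\rho r}=1$. Hence $U_\rho=1$.

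Suppose that $f(z)=0$ and that $z$ lies in the second family of each pair. For each $x\in X_l$ with $x\subseteq z_l$ there is an $r$ with $x\in X_l^r$ and $z_l\in Y_l^r$. Then $\kappa_{l,x,r}=0$, and $U_{\rho r}=0$ by the induction hypothesis. Hence $U_\rho=0$.
\HB

The last lemma recovers a long word from two numbers. It is a form of the expression of the square through the iterated tent map, see \cite{Yar17}. Describing repeated folding by few linear constraints goes back at least to \cite{BN01}.

Take non-negative variables $\pi_k,\nu_k$ for $1\le k\le M$. Use the abbreviations $c_k:=2^{M-k}$, $\tau_{k-1}:=\pi_k-\nu_k$, $\tau_M:=0$ and $\Theta:=\sum_{k=1}^Mc_k(2\tau_k+c_k)$, and consider the linear equations
\begin{equation}\label{eq:fold}
\pi_k+\nu_k=\tau_k+c_k\qquad(1\le k\le M).
\end{equation}

\begin{lemma}[Folding]\label{lem:fold}
For each $\xi\in\{0,1\}^M$ there is an integer $\omega(\xi)$ such that (\ref{eq:fold}) has exactly one non-negative solution with $\tau_0=\omega(\xi)$ and $\Theta=\omega(\xi)^2$. In this solution $\pi_k\ge1$ if $\xi_k=1$, and $\pi_k=0$ otherwise.
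\end{lemma}

\Proof
By (\ref{eq:fold}), $\tau_{k-1}^2=(\tau_k+c_k)^2-4\pi_k\nu_k$. Summing over $k$ we get
\begin{equation}\label{eq:sq}
\Theta-\tau_0^2=4\sum_{k=1}^M\pi_k\nu_k .
\end{equation}
We construct a solution for $k=M,\dots,1$, keeping $\tau_k$ an integer with $|\tau_k|<c_k$. Assign the positive integer $\tau_k+c_k$ to $\pi_k$ if $\xi_k=1$ and to $\nu_k$ otherwise, and assign $0$ to the other variable. Then $|\tau_{k-1}|<2c_k=c_{k-1}$. Let $\omega(\xi)$ be the resulting $\tau_0$. By (\ref{eq:sq}), $\Theta=\omega(\xi)^2$.

In any non-negative solution with these values of $\tau_0$ and $\Theta$, (\ref{eq:sq}) forces $\pi_k\nu_k=0$ for all $k$. So $\tau_{k-1}$ determines $\pi_k$ and $\nu_k$, and these determine $\tau_k$. This proves uniqueness.
\HB

\noindent\textbf{Proof of the Cube Root Lemma \ref{lem:cube}.}

Put $d:=\lceil\sqrt{N\log N}\,\rceil$ and $L:=\lceil N/(3d)\rceil$. Add to $G$ fewer than $3d$ dummy elements, which $f$ ignores, and partition the resulting set into $L$ blocks of $3d$ elements. At the end the dummy elements are made into nodes that come first in the order and select $0\le-1$.

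On each block take the $K$ tiles of the Tiling Lemma. Their pairs $(X,Y)$ form a cover of the \emph{full} box, the one in which $X_l=Y_l=2^{B_l}$ for all $l$. Let $U$ be the circuit of the Gluing Lemma. We regard $(\gamma,\kappa)$ as one word $\xi$, of length $M=O(8^dK^L)$.

\medskip
\emph{Step 1: the words.} Fix $\rho\in[K]^L$ and let $(X_l,Y_l,A_l,j_l,\mathcal T_l)$ be the tile that it chooses on $B_l$. Put $A:=\bigcup_lA_l$ and $j:=\sum_lj_l$. Call the $j$-element subsets of $A$ \emph{addresses}. There are at most $2^{dL}$ of them. For an address $b$ put $f^b(z):=f((z\setminus A)\cup b)$.

List $\mathcal T_l$, with repetitions, as $t_l^1,\dots,t_l^K$. By condition (b) the pairs
\[
\bigl(\{x\subseteq B_l\mid x\setminus A_l\subseteq t_l^r\},\ \{y\subseteq B_l\mid t_l^r\subseteq y\}\bigr)
\]
form a cover of the box $\rho$. Consider the box of this new cover given by $(r_1,\dots,r_L)$ and put $t:=\bigcup_lt_l^{r_l}$, a set disjoint from $A$. If $z\setminus A\subseteq t$, then $f^b(z)\le f(t\cup b)$. If $t\subseteq z$, then $f(t\cup b)\le f^b(z)$. So on this box the \emph{constant} $f(t\cup b)$ is correct for $f^b$.

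By the Gluing Lemma there is therefore a word $\xi^{\rho,b}$ such that $z\mapsto U(z,\xi^{\rho,b})$ is correct for $f^b$ on the box $\rho$. By condition (a), correctness on the box $\rho$ concerns only sets $z$ with $|z\cap A|=j$, and for these $f(z)=f^{z\cap A}(z)$. Hence every function $g_\rho$ such that
\begin{equation}\label{eq:look}
g_\rho(z)=U(z,\xi^{\rho,\,z\cap A})\quad\text{whenever }|z\cap A|=j
\end{equation}
is correct for $f$ on the box $\rho$.

\medskip
\emph{Step 2: a node for each $\rho$.} These $K^L$ nodes use the same variables: the wires $w_i$ for $i\in G$, the variables $\pi_k,\nu_k$, a variable for each gate of $U$, and $2^{dL}$ variables $\lambda_1,\lambda_2,\dots$. We associate $w_i$ with the input $[i\in z]$ of $U$, and $\pi_k$ with its input $\xi_k$.

All these nodes select the equations (\ref{eq:fold}) and the following inequalities. For a gate with the variable $v$, whose arguments have the variables $v'$ and $v''$, they select $v\le v'$ and $v\le v''$ if it is a conjunction, and $v\le v'+v''$ if it is a disjunction. For the output gate they also select $v\ge1$.

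The node for $\rho$ numbers its addresses, so that we can write $\lambda_b$ for an address $b$. It selects in addition
\begin{gather*}
\sum_b\lambda_b=1,\qquad\sum_{b\ni i}\lambda_b\le w_i\quad(i\in A),\\
\tau_0=\sum_b\omega(\xi^{\rho,b})\,\lambda_b,\qquad\Theta=\sum_b\omega(\xi^{\rho,b})^2\,\lambda_b .
\end{gather*}
These are at most $dL+6$ inequalities.

We check that the function $g_\rho$ computed by this node satisfies (\ref{eq:look}). Let $|z\cap A|=j$ and $\xi:=\xi^{\rho,z\cap A}$. Consider a solution with $w_i=0$ for all $i\in G\setminus z$. If $\lambda_b>0$, then $b\subseteq z\cap A$, and so $b=z\cap A$. Hence $\tau_0=\omega(\xi)$ and $\Theta=\omega(\xi)^2$, and by the Folding Lemma $\pi_k>0$ iff $\xi_k=1$. By induction along $U$, each gate with a positive variable is true on the input $(z,\xi)$. So $U(z,\xi)=1$.

Conversely, suppose that $U(z,\xi)=1$. Put $w_i:=[i\in z]$ and $\lambda_b:=[b=z\cap A]$, take $\pi_k,\nu_k$ from the Folding Lemma, give the variable of each gate its truth value, and set all other variables to $0$. This is a solution. So (\ref{eq:look}) holds.

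\medskip
\emph{Step 3: the output.} Apply the Gluing Lemma to the full box, its cover by the tiles, and the functions $g_\rho$. Correctness on the full box means equality with $f$. So for a suitable $\kappa$ we have $f(z)=U(z,(g_\rho(z))_\rho,\kappa)$ for all $z$.

Make each gate and each control bit of this second copy of $U$ a node. A conjunction of the nodes $g$ and $h$ selects $w_g\ge1$ and $w_h\ge1$, and their disjunction selects $w_g+w_h\ge1$. The constant $1$ selects nothing and the constant $0$ selects $0\le-1$. The output node then computes $f$.

The size of the network is $O(8^dK^L+2^{dL}+dLK^L)$. Since $K=O(d^42^d)$ and $dL\le N/3+d$, this is at most
\[
2^{N/3+O(d+L\log d)}=2^{N/3+O(\sqrt{N\log N})}.
\]
\HB

\end{document}
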